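\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}_L}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pj}{\mathcal{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of a Corrected Error Bound for Low Rank Plus Sparse Separation Via Nonconvex Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sagan and Mitchell stated a four term recursion for the error of alternating proximal gradient descent with nonconvex regularizers. That statement is false as printed. We give a short proof of a corrected version, which has the same four terms, explicit constants, and a weaker restricted isometry assumption. The conditions that we add are implied by the hypotheses of the lemmas in the original proof, and examples show that they cannot be omitted. The main observation is that the low rank error lies in two tangent spaces, each built from one side of the true matrix and the other side of the iterate.
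\end{abstract}

\textbf{Keywords:} Nonconvex Regularizers, Proximal Gradient Descent, Low Rank Models, Restricted Isometry

\textbf{AMS subject classifications:} 62J07, 15A83, 90C26

\section{Introduction}

Many data sets are well described by a low rank matrix together with a few large corruptions. The two parts can be estimated by penalizing the nuclear norm of one and the $l_1$ norm of the other, but these penalties shrink the signal along with the noise. A concave penalty that levels off, such as the minimax concave penalty (MCP), leaves large singular values and large entries alone.

Sagan and Mitchell \cite{SM} set out to quantify this advantage for the iterates of an algorithm. Their main result, \cite[Theorem 1]{SM}, bounds the error after one step by a contraction term, a coupling term, a noise term and a bias term. The last of these vanishes when the penalty is flat at the true signal.

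\subsection{Summary of Contributions}

The problem under study is
\begin{equation}\label{eq:problem}
\min_{L\in\R^{d_1\times d_2},\ s\in\R^{d_s}}\
\frac{\lambda_L}{d_1d_2}\sum_i\phi_L(\sigma_i(L))
+\frac{\lambda_s}{d_s}\sum_i\phi_s(|s_i|)
+\frac1{2n}\|\A L+A_ss-b\|^2,
\end{equation}
where $\A$ and $A_s$ are linear maps into $\R^n$. As in \cite{SM}, both penalties are concave and amenable.

\begin{definition}
A concave function $\phi:\R_+\to\R_+$ is amenable with parameter $\nu\ge0$ if it is nondecreasing, it is differentiable on $(0,\infty)$, $\phi(0)=0$, $\phi'(0+)=1$, and $\phi(x)+\nu x^2/2$ is convex.
\end{definition}

In particular, $\phi'$ is nonincreasing with values in $[0,1]$. The MCP has $\phi'(x)=(1-\nu x)_+$, and $\nu=0$ gives the $l_1$ penalty.

We do not prove \cite[Theorem 1]{SM} verbatim, because it is false. Theorem \ref{thm:main} below covers the same penalties and observation models, with three corrections.
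\begin{enumerate}
\item The four contributions add as norms, not as squares. The printed bounds therefore hold only up to explicit factors (Example \ref{ex:const}).
\item Each threshold must dominate the whole error of the gradient step. This is assumed in \cite[Lemmas 1 and 3]{SM}, but one part of that error is missing from the hypothesis of the theorem (Example \ref{ex:thr}).
\item For the low rank block, this error must also be small relative to $\sigma_r(L^*)$. This is assumed in \cite[Lemma 2]{SM}, but not in the theorem. With $d=\max(d_1,d_2)$, we relax the relative radius used there from $\frac12\mu r/d$ to $\frac12\sqrt{\mu r/d}$, which has the best possible order in $d$ (Example \ref{ex:rad}).
\end{enumerate}

The argument in \cite{SM} uses convexity and subdifferentials of spectral functions, a separate analysis of the sparse step, the Davis--Kahan theorem, and an induction involving a joint tangent space of rank $2r$. Our proof needs none of these. It consists of two short lemmas and the inclusion \eqref{eq:cross}, and the only perturbation result it quotes is Weyl's inequality.

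\subsection{Related Works}

Convex methods for low rank plus sparse separation were analyzed in \cite{CLMW,CSPW}. The class of penalties comes from Loh and Wainwright \cite{LW}, and Gui and Gu \cite{GG} proved oracle bounds for matrix estimators with such penalties. Nonconvex singular value shrinkage for denoising was recently studied in \cite{Wang}. Tanner and Vary \cite{TV} analyzed an alternating hard thresholding method that is given the rank and sparsity and enforces incoherence. We know of no other proof, or earlier correction, of the theorem in \cite{SM}.

Our outline is that of \cite{SM}: bound the proximal error by the tangential part of the perturbation, then apply restricted isometry and orthogonality. Several ingredients are also borrowed. Lemma \ref{lem:prox} is a weakly convex form of the bound on proximal denoising error by the distance to a scaled subdifferential, for which see Oymak and Hassibi \cite{OH}. Its comparison matrix corresponds to the subgradient chosen in \cite{SM}. The Lipschitz estimate in its proof appears in Andersson, Carlsson and Perfekt \cite{ACP}, and we derive it from the classical argument for symmetric matrices \cite{Bhatia,Kittaneh}. Lemma \ref{lem:inc} uses an identity of the kind underlying Wedin's theorem \cite{Wedin}.

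The step that differs most from \cite{SM} is the use of two mixed tangent spaces in place of a joint one. Splitting a difference of low rank matrices one factor at a time is familiar from factorization methods such as \cite{SL}. Here it allows an isometry assumption on incoherent spaces to be applied directly. Two of our counterexamples are rank one perturbations of the identity, a device also used to construct spurious local minima \cite{MZ}.

\section{Alternating Proximal Gradient Descent Algorithm}

For step parameters $\tau_L,\tau_s>0$, define the step lengths and thresholds
\[
\eta_L=\tau_L\frac{d_1d_2}{n},\qquad \eta_s=\tau_s\frac{d_s}{n},\qquad
t_L=\tau_L\lambda_L,\qquad t_s=\tau_s\lambda_s .
\]
We assume throughout that $t_L\nu_L<1$ and $t_s\nu_s<1$, so that the proximal subproblems are strongly convex. The proofs in \cite{SM} also require strong convexity.

Dropping subscripts, the scalar proximal map is
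\[
p(y)=\argmin_{x\in\R}\ t\phi(|x|)+\tfrac12(x-y)^2 .
\]
The function $h(x)=t\phi(|x|)+x^2/2$ is even and $(1-t\nu)$-strongly convex, and $x=p(y)$ exactly when $y\in\partial h(x)$. Hence $p$ is odd, it is Lipschitz with constant $(1-t\nu)^{-1}$, and
\begin{equation}\label{eq:scalar}
p(y)=0\quad\text{for }|y|\le t,\qquad\qquad p\big(x+t\phi'(x)\big)=x\quad\text{for }x>0 .
\end{equation}

We apply $p$ to a vector entrywise, and to a matrix through its singular values. The algorithm (APGD) of \cite{SM} starts at $L^0=0$, $s^0=0$ and repeats
\begin{align*}
\tilde L^{k+1}&=L^k-\eta_L\A^*(\A L^k+A_ss^k-b), & L^{k+1}&=p_L(\tilde L^{k+1}),\\
\tilde s^{k+1}&=s^k-\eta_sA_s^T(\A L^{k+1}+A_ss^k-b), & s^{k+1}&=p_s(\tilde s^{k+1}).
\end{align*}

\section{Analysis of APGD Algorithm}

We first recall the assumptions on the observation models, and then state and prove the recursion. For matrices, $\|\cdot\|_2$ is the spectral norm.

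\subsection{Restricted Isometry and Orthogonality Properties}

\begin{definition}
A frame is a matrix $U\in\R^{m\times r}$ with orthonormal columns. It is $\mu$-incoherent if each row has squared norm at most $\mu r/m$. Frames $U\in\R^{d_1\times r}$ and $V\in\R^{d_2\times r}$ determine the rank $r$ tangent space
\[
\T(U,V)=\{UA+BV^T: A\in\R^{r\times d_2},\ B\in\R^{d_1\times r}\},
\]
which is $\mu$-incoherent if both frames are.
\end{definition}

The orthogonal projection onto this space satisfies
\begin{equation}\label{eq:proj}
\|\Pj_{\T(U,V)}Z\|_F^2=\|U^TZ\|_F^2+\|ZV\|_F^2-\|U^TZV\|_F^2 .
\end{equation}
We write $\Pj_\Omega$ for the projection onto the vectors supported in $\Omega$, and set
\[
H_L=\eta_L\A^*\A-I,\qquad H_s=\eta_sA_s^TA_s-I .
\]

\begin{definition}
The map $\A$ has the $(r,\mu,\kappa_L)$ restricted isometry property (RIP) if $|\langle X,H_LX\rangle|\le\kappa_L\|X\|_F^2$ for every $X$ in every $\mu$-incoherent rank $r$ tangent space. The map $A_s$ has the $(\alpha,\kappa_s)$ RIP if $|\langle x,H_sx\rangle|\le\kappa_s\|x\|^2$ whenever $\|x\|_0\le\alpha d_s$.
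\end{definition}

We have normalized by the step lengths of the algorithm. The definition in \cite{SM} prints the ratios $d_1d_2/n$ and $d_s/n$ inverted. Both ratios equal $1$ in our counterexamples.

The norm of a self-adjoint operator is determined by its quadratic form. So for such a tangent space $\T'$, and for $|\Omega|\le\alpha d_s$,
\begin{equation}\label{eq:rip}
\|\Pj_{\T'}H_L\Pj_{\T'}\|\le\kappa_L,\qquad \|\Pj_\Omega H_s\Pj_\Omega\|\le\kappa_s .
\end{equation}

\begin{definition}
The two maps have the restricted orthogonality property (ROP) with constant $\kappa$ over $\T'$ and $\Omega$ if
\begin{equation}\label{eq:rop}
\frac{d_1d_2}{n}\|\Pj_{\T'}\A^*A_s\Pj_\Omega\|^2\le\kappa,\qquad
\frac{d_s}{n}\|\Pj_\Omega A_s^T\A\Pj_{\T'}\|^2\le\kappa .
\end{equation}
\end{definition}

In \cite{SM} both properties are applied on tangent spaces that depend on the iterates and are taken to be $3\mu$-incoherent of rank $2r$. We need them only on $3\mu$-incoherent spaces of rank $r$, which is a weaker assumption.\footnote{This is immediate if ``rank $2r$'' means at most $2r$. If it means exactly $2r$, note that a $3\mu$-incoherent $m\times r$ frame with $2r\le m$ extends to a $3\mu$-incoherent $m\times2r$ frame. When $m\le6\mu r$, any extension works. Otherwise $m>6r$, since $\mu\ge1$. Take each new column to be a normalized vertex of the section of $[-1,1]^m$ orthogonal to the previous columns. A vertex has at least $m-2r\ge m/2$ coordinates equal to $\pm1$, so the squared row norms grow by at most $2r/m$ in total.}

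\subsection{Main Result}

Let $b=\A L^*+A_ss^*+\E$. The matrix $L^*$ has rank $r$, compact singular value decomposition $U\Sigma V^T$, and $\mu$-incoherent tangent space $\T=\T(U,V)$. The vector $s^*$ has support $\Omega$ with $|\Omega|\le\alpha d_s$, and $s_{\min}=\min_{i\in\Omega}|s_i^*|$. Put $\Delta_L^k=L^*-L^k$ and $\Delta_s^k=s^*-s^k$.

The assertion of \cite[Theorem 1]{SM} is that, given the RIP and ROP, the conditions
\begin{equation}\label{eq:printed}
\lambda_L\ge\|\A^*\E\|_2+\|\A^*A_s\Delta_s^{k-1}\|_2,\qquad
\lambda_s\ge\|A_s^T\E\|_\infty+\|A_s^T\A\Delta_L^{k-1}\|_\infty
\end{equation}
imply $\|\Delta_L^{k+1}\|_F^2\le R_L$ and $\|\Delta_s^{k+1}\|^2\le R_s$ respectively, where
\begin{align*}
R_L&=\kappa_L\|\Delta_L^k\|_F^2+\kappa\tau_L\|\Delta_s^k\|^2
+\eta_L\|\Pj_\T\A^*\E\|_F^2+\lambda_Lr\,\phi_L'(\sigma_r(L^*)),\\
R_s&=\kappa_s\|\Delta_s^k\|^2+\kappa\tau_s\|\Delta_L^{k+1}\|_F^2
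+\eta_s\|\Pj_\Omega A_s^T\E\|^2+\lambda_s\alpha d_s\,\phi_s'(s_{\min}-\lambda_s).
\end{align*}

To state the corrected conditions, substitute $b$ into the gradient steps:
\begin{align}
\delta_L^{k+1}&:=\tilde L^{k+1}-L^*=H_L\Delta_L^k+\eta_L\A^*A_s\Delta_s^k+\eta_L\A^*\E,\label{eq:dL}\\
\delta_s^{k+1}&:=\tilde s^{k+1}-s^*=H_s\Delta_s^k+\eta_sA_s^T\A\Delta_L^{k+1}+\eta_sA_s^T\E.\label{eq:ds}
\end{align}
Up to scaling and indexing, \eqref{eq:printed} accounts for the last two terms of each line and omits the first. We replace it by
\[
(\mathrm L_j)\quad\|\delta_L^j\|_2\le\min\{t_L,\rho\},\qquad\qquad
(\mathrm S_j)\quad\|\delta_s^j\|_\infty\le t_s,
\]
where, with $d=\max(d_1,d_2)$,
\[
\rho=\begin{cases}\frac12\sqrt{\mu r/d}\ \sigma_r(L^*)&\text{if }3\mu r<d,\\ \infty&\text{otherwise.}\end{cases}
\]
By convention, $(\mathrm L_0)$ and $(\mathrm S_0)$ always hold.

\begin{theorem}\label{thm:main}
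Suppose that $\A$ has the $(r,3\mu,\kappa_L)$ RIP, that $A_s$ has the $(\alpha,\kappa_s)$ RIP, and that the ROP holds with constant $\kappa$ over $\Omega$ and the $3\mu$-incoherent rank $r$ tangent spaces. Let $k\ge0$. If $(\mathrm L_k)$, $(\mathrm S_k)$ and $(\mathrm L_{k+1})$ hold, then
\begin{equation}\label{eq:mainL}
\begin{split}
(1-t_L\nu_L)\|\Delta_L^{k+1}\|_F\le{}&\sqrt2\,\kappa_L\|\Delta_L^k\|_F+\sqrt{\eta_L\tau_L\kappa}\,\|\Delta_s^k\|\\
&+\eta_L\|\Pj_\T\A^*\E\|_F+t_L\sqrt r\,\phi_L'(\sigma_r(L^*)).
\end{split}
\end{equation}
If $(\mathrm S_{k+1})$ holds as well, then
\begin{equation}\label{eq:mainS}
\begin{split}
(1-t_s\nu_s)\|\Delta_s^{k+1}\|\le{}&\kappa_s\|\Delta_s^k\|+\sqrt{\eta_s\tau_s\kappa}\,\|\Delta_L^{k+1}\|_F\\
&+\eta_s\|\Pj_\Omega A_s^T\E\|+t_s\sqrt{|\Omega|}\,\phi_s'(s_{\min}).
\end{split}
\end{equation}
\end{theorem}

The last term of \eqref{eq:mainS} is read as zero if $\Omega$ is empty. By the Cauchy--Schwarz inequality, the theorem gives the bounds of \cite{SM} in their original form, up to explicit factors:
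\begin{equation}\label{eq:squared}
\|\Delta_L^{k+1}\|_F^2\le\frac{2\kappa_L+2\eta_L+\tau_Lt_L}{(1-t_L\nu_L)^2}\,R_L,\qquad
\|\Delta_s^{k+1}\|^2\le\frac{\kappa_s+2\eta_s+\tau_st_s}{(1-t_s\nu_s)^2}\,R_s .
\end{equation}
Here we used that $\phi'$ is nonincreasing and at most $1$, and took $s_{\min}>\lambda_s$ so that $R_s$ is defined.

\subsection{Proof of Main Result}

We use two lemmas, both proved in the next subsection. The first serves for both blocks.

\begin{lemma}\label{lem:prox}
Let $X$ be any matrix of rank $r$, with tangent space $\T$. If $\|\delta\|_2\le t$, then
\[
(1-t\nu)\|p(X+\delta)-X\|_F\le\|\Pj_\T\delta\|_F+t\sqrt r\,\phi'(\sigma_r(X)).
\]
\end{lemma}

\begin{lemma}\label{lem:inc}
If $(\mathrm L_j)$ holds, then $L^j=U'CV'^T$ for some $C\in\R^{r\times r}$ and some $3\mu$-incoherent frames $U'$ and $V'$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Whenever $(\mathrm L_j)$ holds, Lemma \ref{lem:inc} gives
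\begin{equation}\label{eq:cross}
\Delta_L^j=U\Sigma V^T-U'CV'^T\ \in\ \T(U,V')\cap\T(U',V).
\end{equation}
Both spaces have rank $r$ and are $3\mu$-incoherent. Take $j=k$ and $Z=H_L\Delta_L^k$. Using \eqref{eq:proj} twice and then \eqref{eq:rip},
\begin{align*}
\|\Pj_\T Z\|_F^2&\le\|U^TZ\|_F^2+\|ZV\|_F^2\\
&\le\|\Pj_{\T(U,V')}Z\|_F^2+\|\Pj_{\T(U',V)}Z\|_F^2\le2\kappa_L^2\|\Delta_L^k\|_F^2 .
\end{align*}
By $(\mathrm S_k)$ and \eqref{eq:scalar}, $s^k$ vanishes outside $\Omega$, and so does $\Delta_s^k$. Therefore \eqref{eq:dL} and \eqref{eq:rop} give
\[
\|\Pj_\T\delta_L^{k+1}\|_F\le\sqrt2\,\kappa_L\|\Delta_L^k\|_F+\sqrt{\eta_L\tau_L\kappa}\,\|\Delta_s^k\|+\eta_L\|\Pj_\T\A^*\E\|_F .
\]
Lemma \ref{lem:prox} with $X=L^*$ and $\delta=\delta_L^{k+1}$ proves \eqref{eq:mainL}.

By \eqref{eq:cross} with $j=k+1$, the matrix $\Delta_L^{k+1}$ lies in a space on which the ROP holds. Therefore \eqref{eq:ds}, \eqref{eq:rip} and \eqref{eq:rop} give
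\[
\|\Pj_\Omega\delta_s^{k+1}\|\le\kappa_s\|\Delta_s^k\|+\sqrt{\eta_s\tau_s\kappa}\,\|\Delta_L^{k+1}\|_F+\eta_s\|\Pj_\Omega A_s^T\E\| .
\]
Apply Lemma \ref{lem:prox} to $X=\diag(s^*)$ and $\delta=\diag(\delta_s^{k+1})$. This $X$ has rank $|\Omega|$ and least nonzero singular value $s_{\min}$. On diagonal matrices, $p_s$ acts entrywise, the spectral norm is the $l_\infty$ norm, and the tangent projection at $X$ is $\Pj_\Omega$. This proves \eqref{eq:mainS}.
\end{proof}

The inclusion \eqref{eq:cross} also avoids a gap in \cite{SM}, where the joint tangent space of $L^*$ and $L^k$ is taken to be incoherent. That can fail however close the two matrices are, since the span of $u$ and $u+\epsilon e_1$ contains $e_1$.

\subsection{Proofs of Supporting Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:prox}]
First, $p$ keeps its Lipschitz constant on matrices:
\begin{equation}\label{eq:lip}
(1-t\nu)\|p(Y)-p(Z)\|_F\le\|Y-Z\|_F .
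\end{equation}
Suppose that $Y$ and $Z$ are symmetric, with orthonormal eigenbases $y_i$, $z_j$ and eigenvalues $\beta_i$, $\gamma_j$. Being odd, $p$ acts on the eigenvalues, so
\[
y_i^T\big(p(Y)-p(Z)\big)z_j=\big(p(\beta_i)-p(\gamma_j)\big)\,y_i^Tz_j,\qquad
y_i^T(Y-Z)z_j=(\beta_i-\gamma_j)\,y_i^Tz_j .
\]
Squaring and summing over $i,j$ gives \eqref{eq:lip}. The general case follows because $p$ commutes with the dilation $Y\mapsto\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$.

Now write $X=U\Sigma V^T$ and put
\[
Y=U\big(\Sigma+t\phi'(\Sigma)\big)V^T+(I-UU^T)\,\delta\,(I-VV^T),
\]
where $\phi'$ acts on the diagonal of $\Sigma$. The two summands have orthogonal column spaces and orthogonal row spaces, so $p$ acts on them separately. By \eqref{eq:scalar}, it sends the first to $X$ and the second to $0$. Thus $p(Y)=X$, and \eqref{eq:lip} gives
\[
(1-t\nu)\|p(X+\delta)-X\|_F\le\|X+\delta-Y\|_F=\|\Pj_\T\delta-tU\phi'(\Sigma)V^T\|_F .
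\]
Finally, $\|\phi'(\Sigma)\|_F\le\sqrt r\,\phi'(\sigma_r(X))$, because $\phi'$ is nonnegative and nonincreasing.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inc}]
For $j=0$, take $U'=U$, $V'=V$ and $C=0$. For $j\ge1$, put $\delta=\delta_L^j$ and let $U',\Sigma',V'$ hold the leading $r$ singular triples of $L^*+\delta$. Weyl's inequality \cite{Bhatia} states that $|\sigma_i(L^*+\delta)-\sigma_i(L^*)|\le\|\delta\|_2$ for every $i$. So the remaining singular values are at most $t_L$, and $L^j=U'p_L(\Sigma')V'^T$.

If $3\mu r\ge d$, every frame is $3\mu$-incoherent. Otherwise let $\theta=\sqrt{\mu r/d}<1/\sqrt3$, so that $\|\delta\|_2\le\theta\sigma_r(L^*)/2$. From $U'\Sigma'=(L^*+\delta)V'$ we obtain
\[
U'=UU^TU'+(I-UU^T)\,\delta\,V'\Sigma'^{-1}.
\]
The rows of the first term have norm at most $\sqrt{\mu r/d_1}$. The second term has spectral norm at most
\[
\frac{\|\delta\|_2}{\sigma_r(L^*)-\|\delta\|_2}\le\frac{\theta}{2-\theta}\le(\sqrt3-1)\,\theta .
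\]
Hence the rows of $U'$ have norm at most $\sqrt{3\mu r/d_1}$. Transposing gives the bound for $V'$.
\end{proof}

\section{Results for Specific Models}

The proof is now complete. This section gives a model in which the conditions of Theorem \ref{thm:main} can be verified in advance, followed by the examples that force the three corrections.

\subsection{Low Rank Plus Sparse Sensing}

Suppose that the RIP inequalities hold for all matrices of rank at most $2r+1$ and all vectors with at most $|\Omega|+1$ nonzero entries. Suppose also that the ROP holds over all rank $r$ tangent spaces and all supports of size $|\Omega|\ge1$. Put
\[
c_L=\sqrt2\,\kappa_L+\sqrt{\eta_L\tau_L\kappa},\qquad
c_s=\kappa_s+\sqrt{\eta_s\tau_s\kappa},\qquad
m_0=\max\{\|L^*\|_F,\|s^*\|\},
\]
and let $w_L$ and $w_s$ be the sums of the last two terms in \eqref{eq:mainL} and \eqref{eq:mainS}.

\begin{corollary}
Let $0<q<1$ and $\omega\ge0$ satisfy $c_i\le q(1-t_i\nu_i)$ and $w_i\le(1-q)(1-t_i\nu_i)\,\omega$ for $i\in\{L,s\}$. If
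\[
t_L\ge c_L(m_0+\omega)+\eta_L\|\A^*\E\|_2,\qquad
t_s\ge c_s(m_0+\omega)+\eta_s\|A_s^T\E\|_\infty,
\]
then $\max\{\|\Delta_L^k\|_F,\|\Delta_s^k\|\}\le B_k:=q^km_0+\omega$ for all $k\ge0$.
\end{corollary}

\begin{proof}
Take $\mu=d/r$, so that $\rho=\infty$. Assume the bound at step $k$, together with $(\mathrm L_k)$ and $(\mathrm S_k)$. All three hold for $k=0$. The matrix $\Delta_L^k$ has rank at most $2r$, so the RIP holds on its span with any rank one matrix. Testing \eqref{eq:dL} against unit rank one matrices gives
\[
\|\delta_L^{k+1}\|_2\le c_LB_k+\eta_L\|\A^*\E\|_2\le t_L .
\]
Then \eqref{eq:mainL} gives $\|\Delta_L^{k+1}\|_F\le qB_k+(1-q)\omega=B_{k+1}\le B_k$. In the same way, testing \eqref{eq:ds} against coordinate vectors gives $(\mathrm S_{k+1})$, and \eqref{eq:mainS} gives $\|\Delta_s^{k+1}\|\le B_{k+1}$.
\end{proof}

For instance, let $\E=0$ and use the MCP with $1/\nu_L=2t_L=\sigma_r(L^*)$ and $1/\nu_s=2t_s=s_{\min}$. We may then take $\omega=0$. The iterates converge linearly to $(L^*,s^*)$ provided that $\max\{c_L,c_s\}<\min\{\sigma_r(L^*),s_{\min}\}/(2m_0)$.

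\subsection{Counterexamples to the Original Statement}

In these examples $r=1$, $d_1=d_2=d$ and $n=d_s=d^2$, and $\R^n$ is identified with $\R^{d\times d}$. The penalty $\phi_L$ is the MCP with parameter $\nu$. For the sparse block we take $s^*=0$, $A_s=I$, $\tau_s=1$ and the $l_1$ penalty, so $\kappa_s=\kappa=0$. The matrices $L^k$ will be constant for $k\ge1$, and we choose $\lambda_s$ large enough that $s^k=0$ throughout. Each example satisfies the hypotheses under which \cite{SM} asserts $\|\Delta_L^{k+1}\|_F^2\le R_L$, including the RIP at rank $2r$.

\begin{example}[A factor is needed in \eqref{eq:squared}]\label{ex:const}
Let $d=2$, so that $\rho=\infty$, and let $u$ be a unit vector. Write $\eta=\eta_L=\tau_L$ and $t=t_L$, and take
\[
\A=\eta^{-1/2}I,\qquad L^*=\sigma uu^T,\qquad \E=-\eta^{-1/2}a\,uu^T,
\]
where $0\le a\le t$, $a+t\le\sigma$ and $\nu\sigma\le1$. Then $\kappa_L=0$ and $\tilde L^k=(\sigma-a)uu^T$ for all $k\ge1$. Both $(\mathrm L_k)$ and the first condition of \eqref{eq:printed} reduce to $a\le t$. By \eqref{eq:scalar}, $p_L(\sigma-a)=(\sigma-a-t)/(1-t\nu)$, so
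\[
(1-t\nu)\|\Delta_L^k\|_F=a+t(1-\nu\sigma).
\]
Thus \eqref{eq:mainL} holds with equality. For $\nu=0$ and $a=1$, the squared error is $(1+t)^2$ while $R_L=(1+t)/\eta$. Their ratio is $\eta_L+\tau_Lt_L$, which is at least half the factor in \eqref{eq:squared}. With $\tau_L=\lambda_L=1$ and $\sigma=3$, the original assertion reads $4\le2$.
\end{example}

In the next two examples $\E=0$, $\tau_L=\lambda_L=1$, $\nu=1/2$ and $\sigma_1(L^*)\ge2$. Then $p_L(y)=y$ for $y\ge2$, and $R_L=\kappa_L\|\Delta_L^k\|_F^2$. The algorithm will stall at a matrix other than $L^*$, with $\kappa_L$ arbitrarily small. So the original bound fails even after multiplication by any constant, and so does the conclusion \eqref{eq:mainL}.

\begin{example}[The threshold conditions are needed]\label{ex:thr}
Let $d\ge5$ and $u=\mathbf 1/\sqrt d$, and take
\[
L^*=2d\,uu^T,\qquad \A X=X-\frac{\tr X}{d}\,I .
\]
Here $\mu=1$, and $\A$ is an orthogonal projection with $\|\A X\|^2=\|X\|_F^2-(\tr X)^2/d$. A matrix in a tangent space of rank at most $2$ has rank at most $4$, so the RIP holds with $\kappa_L=4/d$.

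The matrix $\tilde L^1=L^*-2I$ has all singular values at least $2$, and it fits the data exactly. Hence $L^k=\tilde L^k=L^*-2I$ for all $k\ge1$. We have $\|\delta_L^k\|_2=2\le\sqrt d=\rho$, so the only part of $(\mathrm L_k)$ that fails is $\|\delta_L^k\|_2\le t_L$.

The purely sparse problem has the same defect. With the same penalty and parameters, take $n=d_s=d$, $s^*=2d\,e_1$ and $A_s=I-\mathbf 1\mathbf 1^T/d$. The RIP holds with $\kappa_s=\alpha=1/d$, yet $s^k=s^*-2\cdot\mathbf 1$ for all $k\ge1$.
\end{example}

\begin{example}[The radius $\rho$ is needed]\label{ex:rad}
Let $d>6$, $u=(0,1,\dots,1)^T/\sqrt{d-1}$ and $L^*=4uu^T$, so that we may take $\mu=2$. For $0<\epsilon\le1/6$, put
\[
v=u+\epsilon e_1,\qquad M=\frac{4\,vv^T}{(1+\epsilon^2)^2},\qquad D=L^*-M .
\]
The matrix $M$ is the orthogonal projection of $L^*$ onto the span of $vv^T$. Hence $\langle D,M\rangle=0$ and $0<\|D\|_F^2=16-16(1+\epsilon^2)^{-2}\le(6\epsilon)^2$. Define
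\[
\A X=X-\ell(X)D,\qquad \ell(X)=\tfrac14\big(u^TXu-\epsilon^{-2}X_{11}\big).
\]
Since $\ell(L^*)=1$, $\ell(M)=0$ and $\langle D,M\rangle=0$, we have $\A L^*=\A M=\A^*M=M$. Also $\sigma_1(M)=4/(1+\epsilon^2)\ge2$. Therefore $L^k=\tilde L^k=M$ for all $k\ge1$. This time the threshold condition holds, as $\|\delta_L^k\|_2\le6\epsilon\le t_L$.

To check the RIP, let $\T'$ be a $3\mu$-incoherent tangent space of rank at most $2$. By \eqref{eq:proj}, $\|\Pj_{\T'}(e_1e_1^T)\|_F^2\le24/d$. So each $X\in\T'$ has $|X_{11}|\le5\|X\|_F/\sqrt d$, and
\[
\|\A X-X\|_F\le\zeta\|X\|_F,\qquad \zeta=\frac32\Big(\epsilon+\frac{5}{\epsilon\sqrt d}\Big).
\]
The RIP thus holds with $\kappa_L=2\zeta+\zeta^2$, which tends to $0$ whenever $\epsilon\to0$ and $\epsilon\sqrt d\to\infty$. Meanwhile $\|\delta_L^k\|_2/\rho\le3\epsilon\sqrt d$, and this may grow as slowly as we like. Hence Theorem \ref{thm:main} becomes false if $\rho$ is multiplied by any function of $d$ that tends to infinity.
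\end{example}

\section{Conclusions}

Once corrected, the error recursion of \cite{SM} follows from one Lipschitz estimate, one identity for singular vectors, and the inclusion \eqref{eq:cross}. We make no claim about the matrix completion and robust PCA theorems that \cite{SM} deduces from the uncorrected statement. To recover them by this route, one would have to verify $(\mathrm L_j)$ and $(\mathrm S_j)$ for those models, along with the RIP and ROP on the spaces in \eqref{eq:cross}, which depend on the sample.

\end{document}
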